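# On a Three-Step Proof of Hanson's Sufficiency Theorem

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that $f_0,f_1,\dots,f_m$ are real functions, differentiable on $C\subset E^n$, and that we wish to

$$\text{minimize } f_0(x)\quad\text{over } x\in C \text{ with } f_1(x)\le 0,\dots,f_m(x)\le 0. \tag{1.1}$$

Write $F=(f_0,\dots,f_m)'$, with a prime for transposition, and let $J(u)$ be the Jacobian matrix of $F$ at $u$. Vector inequalities are read componentwise. For a multiplier $v\in E^m$ put $w=(1,v_1,\dots,v_m)'$. The Kuhn–Tucker conditions at $x_0\in C$ are then

$$w'J(x_0)=0, \tag{1.2}$$

$$w'F(x_0)=f_0(x_0), \tag{1.3}$$

$$w\ge 0. \tag{1.4}$$

Hanson [1] showed that these conditions make a feasible $x_0$ optimal whenever some function $\eta:C\times C\to E^n$ satisfies

$$F(x)\ge F(u)+J(u)\eta(x,u)\quad\text{for all } x,u\in C. \tag{1.5}$$

Following Craven [2], such an $F$ is called *invex*. Hanson's proof is a chain of five relations, in which invexity is applied separately to the objective and to the constraints. The same chain appears in recent work [3, proof of Proposition 4].

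The other standard route passes through the Lagrangian $w'F$, as in convex programming [4, Section 5.5.3]. The Lagrangian inherits invexity, and a stationary point of an invex function is a global minimum [5, 6]. Together these two facts form the easy direction of a theorem of Martínez-Legaz [7].

Section 2 proves the full theorem by a chain of three relations, with one use of (1.5) and no auxiliary result. This is shorter than Hanson's proof. It is, however, the Lagrangian argument written in one line, and its idea belongs to the works just cited. **I have not found a proof strictly simpler than that known argument.**

Section 3 proves an obstruction to finding one. When $\eta(x,x_0)\ne0$, every proof that adds multiples of the hypotheses at $(x,x_0)$, in a sense defined there, must use all the inequalities used here, with the same weights. Section 4 obtains Hanson's duality theorem from the same chain.

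## 2. SUFFICIENCY

**THEOREM 2.1** (Hanson). *Assume that $F$ is differentiable and satisfies (1.5), and that (1.2)–(1.4) hold at $x_0\in C$. Then $f_0(x)\ge f_0(x_0)$ for every feasible $x$. In particular, if $x_0$ is feasible, it solves (1.1).*

*Proof.* If $x$ is feasible, then

$$f_0(x)\;\ge\; w'F(x)\;\ge\; w'\bigl[F(x_0)+J(x_0)\eta(x,x_0)\bigr]\;=\;f_0(x_0). \tag{2.1}$$

Since $w\ge0$, the first inequality follows from feasibility and the second from (1.5). The equality follows from (1.2) and (1.3). ∎

No condition on the shape of $C$ or the regularity of $\eta$ is used. As in [1], (1.5) is needed only for $u=x_0$.

Feasibility of $x_0$ is left implicit in [1], and the last assertion of the theorem requires it. For instance, take $C=E^1$, $f_0(x)=x^2$, $f_1(x)=1-x$ and $\eta(x,u)=x-u$. Then (1.2)–(1.5) hold with $x_0=0$ and $v=0$, but the constrained minimum is $1$.

To illustrate (2.1), take the example of [1], in which

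$$F(x)=\begin{pmatrix} x_1-\sin x_2\\ \sin x_1-4\sin x_2\\ 2\sin x_1+7\sin x_2+x_1-6\\ 2x_1+2x_2-3\\ 4x_1^2+4x_2^2-9\\ -\sin x_1\\ -\sin x_2\end{pmatrix},\qquad w=\begin{pmatrix}1\\0\\1/7\\0\\0\\10/7\\0\end{pmatrix}.$$

A feasible point has $|x_1|\le 3/2$ and $\sin x_1\ge0$, so $x_1\ge0$. The chain becomes

$$f_0(x)\;\ge\; w'F(x)=\tfrac87\,(x_1-\sin x_1)-\tfrac67\;\ge\;-\tfrac67,$$

with equality at the feasible point $(0,\arcsin(6/7))'$. Here the single use of invexity reduces to $\sin x_1\le x_1$.

## 3. UNIQUENESS OF THE WEIGHTS

We now ask whether a different combination of the hypotheses could be more economical than (2.1). The view of a proof as a weighted sum of hypotheses comes from the analysis of first-order methods [8]. So does the practice of measuring its complexity by the hypotheses that receive nonzero weight [9].

Fix $v\ge0$ and a nonzero vector $d$, which stands for $\eta(x,x_0)$. Put

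$$a_i=f_i(x),\qquad b_i=f_i(x_0),\qquad g_i=\nabla f_i(x_0),\qquad r_i=a_i-b_i-d'g_i .$$

If $x$ and $x_0$ are both feasible, the hypotheses at this pair of points are

$$r_i\ge0\quad(0\le i\le m),\qquad g_0+\sum_{i=1}^m v_ig_i=0, \tag{3.1}$$

$$a_i\le0,\qquad b_i\le 0,\qquad v_ib_i=0\qquad(1\le i\le m). \tag{3.2}$$

The desired conclusion is $a_0\ge b_0$.

Differentiability alone imposes no relation among the $a_i,b_i,g_i$. Indeed, any values are realized at $x_0=0$, $x=d$ by the polynomials

$$f_i(y)=b_i+y'g_i+r_i\,\frac{y'y}{d'd}.$$

We therefore treat these quantities as independent variables. A *linear proof* is an identity in them of the form

$$a_0-b_0=\sum_{i=0}^m\alpha_ir_i+p'\Bigl(g_0+\sum_{i=1}^m v_ig_i\Bigr)+\sum_{i=1}^m\bigl(-\beta_ia_i-\gamma_ib_i+q_iv_ib_i\bigr), \tag{3.3}$$

where the weights $\alpha_i,\beta_i,\gamma_i\ge0$, $q_i\in E^1$ and $p\in E^n$ may depend on $v$ and $d$ only.

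Adding the differences between consecutive members of (2.1) gives the linear proof with

$$\alpha_0=1,\qquad \alpha_i=\beta_i=v_i\quad(1\le i\le m),\qquad p=d, \tag{3.4}$$

and with $\gamma_i=0$, $q_i=1$. Hanson's chain gives the same identity, grouped into five parts instead of three.

**THEOREM 3.1.** *Let $d\ne0$, and let $v\ge0$ have exactly $k$ positive components.*

(i) *Every linear proof (3.3) has the weights (3.4). It therefore gives positive weight to the $2k+1$ inequalities*

$$r_0\ge0,\qquad r_j\ge0,\qquad a_j\le0\qquad(j\ge1,\ v_j>0). \tag{3.5}$$

*The proof (2.1) gives positive weight to no other inequality.*

(ii) *If any one of the inequalities (3.5) is deleted from (3.1)–(3.2), the remaining conditions do not imply $a_0\ge b_0$.*

*Proof.* (i) Compare coefficients in (3.3). The coefficient of $a_0$ gives $\alpha_0=1$, and that of $g_0$ then gives $p=d$. For $i\ge1$, the coefficient of $g_i$ gives $(v_i-\alpha_i)d=0$, so $\alpha_i=v_i$. The coefficient of $a_i$ gives $\beta_i=\alpha_i$. The last assertion holds because (2.1) has every $\gamma_i=0$.

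(ii) In each case below, all the $a_i,b_i,g_i$ that are not mentioned are zero.

With $a_0=-1$, the only condition that fails is $r_0\ge0$.

Next let $v_j>0$, and set

$$g_j=\frac{d}{d'd},\qquad g_0=-v_jg_j,\qquad a_0=-v_j.$$

Then the gradient equation in (3.1) holds, $r_0=0$, and $r_j=a_j-1$. With $a_j=0$ only $r_j\ge0$ fails, and with $a_j=1$ only $a_j\le0$ fails.

In all three cases $a_0<0=b_0$. ∎

## 4. DUALITY

In the present notation the dual problem studied in [1] is to

$$\text{maximize } z'F(u)\quad\text{over } u\in C,\ z=(1,z_1,\dots,z_m)'\ge0 \text{ with } z'J(u)=0. \tag{4.1}$$

**THEOREM 4.1** (Hanson). *Assume that $F$ is differentiable and satisfies (1.5), and that (1.2)–(1.4) hold at a feasible point $x_0$. Then $(x_0,w)$ solves (4.1), and both (1.1) and (4.1) have optimal value $f_0(x_0)$.*

*Proof.* For any $(u,z)$ admissible in (4.1), the steps of (2.1) give

$$f_0(x_0)\;\ge\; z'F(x_0)\;\ge\; z'\bigl[F(u)+J(u)\eta(x_0,u)\bigr]\;=\;z'F(u).$$

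By (1.2)–(1.4), the pair $(x_0,w)$ is admissible and attains this bound. Theorem 2.1 supplies the value of (1.1). ∎

*Comment.* Theorem 3.1 concerns the weights in a linear proof and the hypotheses needed at one pair of points. It is not a lower bound on the length of arbitrary proofs. By its count the five-step and three-step chains are equally economical, so the saving in (2.1) lies only in treating the objective and the constraints together.
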